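# A Sorting Proof of Descent and Stationarity for Nonnegative Einsum Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hood and Schein (2026) showed that one multiplicative update fits any nonnegative tensor contraction under a broad class of losses: the loss never increases, and all limit points are stationary. The known proof builds a separable surrogate from Jensen's inequality, minimizes it, and invokes a general convergence theorem for block methods. We give a proof that needs none of these steps. Once the concave part of the loss is replaced by its tangent, the gradient preserves the entrywise order. If the entries of a factor are then changed one at a time, smallest relative change first, no move goes uphill. Pausing one move partway gives the estimate needed for stationarity. We recover both guarantees in full, using only elementary calculus.

## 1. Introduction

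Multiplicative updates are a standard way to fit nonnegative matrix and tensor models (Lee and Seung, 2000; Févotte and Idier, 2011). The NNEinFact algorithm of Hood and Schein (2026) extends them to every model that can be written as an einsum, and to every loss satisfying a certain decomposability identity. Its guarantees are descent (their Theorem 3.1) and convergence with stationary limit points (their Theorem 4.3).

The obstacle to proving descent is that all entries of a factor change together, and they interact through the loss. The usual remedy is to decouple them with Jensen's inequality and then verify that the update minimizes the resulting surrogate.

This paper handles the interaction by sorting. After the concave part of the loss is linearized, the multiplier of entry $j$ is the number by which the *whole factor* must be scaled to make the $j$th partial derivative vanish. Apply the multipliers one at a time, those nearest to $1$ first. While entry $j$ rises, no entry has been scaled by more than the multiplier of $j$, so the $j$th partial derivative is still at most zero. Falling entries are symmetric. Hence the loss cannot go up.

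**Contributions.** We keep the original theorem numbers and provide the following.

i. **Descent by sorting.** Theorem 3.1 follows from the order in which the entries are moved. We use no Jensen weights and solve no minimization problem.

ii. **Stationarity from the same inequality.** Theorem 4.3 follows by passing to a limit. We cite no convergence theorem and assume neither bounded iterates nor strict convexity.

## 2. Viewing Einsum Factorization One Factor at a Time

An einsum factorization approximates a tensor with entries $y_{\mathbf i}\ge 0$ using factors $\Theta=(\Theta^{(1)},\dots,\Theta^{(L)})$, through

$$
\hat y_{\mathbf i}=\sum_{\mathbf r}\prod_{\ell=1}^L\theta^{(\ell)}_{\mathbf i_\ell,\mathbf r_\ell}. \tag{1}
$$

Here $\mathbf i_\ell$ and $\mathbf r_\ell$ are the observed and contracted indices carried by factor $\ell$. Given a loss $\mathcal L$ and $\epsilon>0$, the problem is to minimize

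$$
f(\Theta)=\sum_{\mathbf i}\mathcal L(y_{\mathbf i},\hat y_{\mathbf i})\qquad\text{subject to }\Theta\ge\epsilon. \tag{2}
$$

Inequalities between arrays are entrywise, and $\odot$ is the entrywise product. A feasible point is *stationary* if no feasible direction has negative derivative. Equivalently, each entry $\theta_j$ of each factor satisfies

$$
\frac{\partial f}{\partial\theta_j}\ge0,\qquad(\theta_j-\epsilon)\frac{\partial f}{\partial\theta_j}=0. \tag{3}
$$

Fix $\ell$ and list the entries of $\Theta^{(\ell)}$ as a vector $\theta=(\theta_1,\dots,\theta_J)$. Model (1) is linear in this vector:

$$
\hat y_{\mathbf i}=(W\theta)_{\mathbf i}>0,\qquad w_{\mathbf ij}=\partial\hat y_{\mathbf i}/\partial\theta_j .
$$

Each $w_{\mathbf ij}$ is a possibly empty sum of products of entries of the other factors. Thus $W$ is nonnegative, is continuous in $\Theta$, and has the same zero pattern at all feasible points. We need nothing else about the model.

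## 3. Multiplicative Updates as Roots Along a Ray

The first guarantee concerns a single update. We write $\partial_y$ for the derivative in the second argument.

**Theorem 3.1** (Hood and Schein). *Let $\mathcal L=\mathcal L^{\rm vex}+\mathcal L^{\rm cave}$, where the two parts are differentiable in $y>0$ and are respectively convex and concave in $y$. Assume that*

$$
\frac{\partial_y\mathcal L^{\rm vex}(x,\lambda y)+\partial_y\mathcal L^{\rm cave}(x,y)}{c(\lambda)}=g(\lambda)\,b(x,y)-a(x,y) \tag{4}
$$

*for all $\lambda>0$, with $g:(0,\infty)\to\mathbb R$ injective. At a feasible $\Theta$, put*

$$
A_j=\sum_{\mathbf i}w_{\mathbf ij}\,a(y_{\mathbf i},\hat y_{\mathbf i}),\qquad B_j=\sum_{\mathbf i}w_{\mathbf ij}\,b(y_{\mathbf i},\hat y_{\mathbf i}).
$$

*Then the update*

$$
\theta_j\leftarrow\max\bigl(\epsilon,\ \theta_j\,g^{-1}(A_j/B_j)\bigr),\qquad j=1,\dots,J, \tag{5}
$$

*does not increase $f$ whenever it is defined, that is, whenever every $A_j/B_j$ exists and lies in the range of $g$.*

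No sign or continuity condition is imposed on $a$, $b$, $c$ or $g$, except that the denominator $c$ is nonzero. The proof is completed in Section 4. Here we identify what (5) computes.

**An order-preserving gradient.** Write $u_{\mathbf i}=\mathcal L^{\rm vex}(y_{\mathbf i},\cdot)$ and $v_{\mathbf i}=\mathcal L^{\rm cave}(y_{\mathbf i},\cdot)$. Their derivatives are continuous, since a monotone derivative has no jumps. Let $F(\phi)$ be the objective when factor $\ell$ is set to $\phi\in(0,\infty)^J$ and each $v_{\mathbf i}$ is replaced by its tangent at the current value $\hat y_{\mathbf i}$. By concavity, $F$ lies above the objective and agrees with it at $\theta$. Its partial derivatives are

$$
\partial_jF(\phi)=\sum_{\mathbf i}w_{\mathbf ij}\bigl[u_{\mathbf i}'((W\phi)_{\mathbf i})+v_{\mathbf i}'(\hat y_{\mathbf i})\bigr].
$$

Since $W\ge0$ and each $u'_{\mathbf i}$ is non-decreasing, the gradient is *order-preserving*: $\phi\le\psi$ implies $\nabla F(\phi)\le\nabla F(\psi)$.

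**The multipliers.** Along the ray through $\theta$, identity (4) gives

$$
h_j(s):=\partial_jF(s\theta)=\sum_{\mathbf i}w_{\mathbf ij}\bigl[u_{\mathbf i}'(s\hat y_{\mathbf i})+v_{\mathbf i}'(\hat y_{\mathbf i})\bigr]=c(s)\bigl[g(s)B_j-A_j\bigr]. \tag{6}
$$

So $g^{-1}(A_j/B_j)$ is a root of the non-decreasing function $h_j$. Write update (5) as $\theta\leftarrow\mu\odot\theta$. Either $\mu_j$ equals this root, or it exceeds the root and $\mu_j\theta_j=\epsilon$. In both cases,

$$
h_j(\mu_j)\ge0,\qquad(\mu_j\theta_j-\epsilon)\,h_j(\mu_j)=0. \tag{7}
$$

**Missing data.** If some entries are unobserved, restrict every sum over $\mathbf i$ to the observed ones. No argument changes.

## 4. Theoretical Guarantees

Both guarantees rest on the following inequality, which makes no reference to tensors or losses.

**Lemma 4.1.** *Let $F$ be differentiable on $(0,\infty)^J$ with order-preserving gradient. Let $\theta,\mu\in(0,\infty)^J$, set $h_j(s)=\partial_jF(s\theta)$, and suppose that $(\mu_j-1)h_j(\mu_j)\le0$ for all $j$. Then for every $k$ and every $s$ between $1$ and $\mu_k$, endpoints included,*

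$$
F(\theta)-F(\mu\odot\theta)\ \ge\ \theta_k\,|s-1|\,|h_k(s)|.
$$

Its proof is the sorting argument, written out in Appendix A.

**Proof of Theorem 3.1.** By (7), either $h_j(\mu_j)=0$, or $h_j(\mu_j)>0$ and $\mu_j=\epsilon/\theta_j\le1$. Hence Lemma 4.1 applies. If $\Theta^+$ is the updated point, then for all $s$ between $1$ and $\mu_k$,

$$
f(\Theta)-f(\Theta^+)\ \ge\ F(\theta)-F(\mu\odot\theta)\ \ge\ \epsilon\,|s-1|\,|h_k(s)|\ \ge\ 0. \tag{8}
$$

This proves descent. ∎

To pass to limits, we write $h_j(s;\Theta)$ to show the current point. The sum in (6) shows that this function is jointly continuous and that $h_j(1;\Theta)=\partial f(\Theta)/\partial\theta_j$. Consequently, *conditions (7) with $\mu_j=1$ are exactly the stationarity conditions (3)*. It remains to show that the multipliers tend to $1$ along a convergent subsequence.

For this we use uniqueness of the root of $h_j$, which is immediate from (6) wherever $B_j\neq0$. The next lemma is needed only for losses whose denominators might vanish at a limit point.

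**Lemma 4.2.** *If the update of factor $\ell$ is defined at some feasible point, then each of its functions $h_j(\cdot\,;Z)$ has at most one root at every feasible point $Z$.*

NNEinFact applies (5) to $\ell=1,\dots,L$ cyclically. (The original pseudocode prints $\min$ for $\max$; we follow the original Theorem 3.1.) Let $\Theta^n$ be the point reached after $n$ single-factor updates.

**Theorem 4.3** (Hood and Schein). *Let the loss be as in Theorem 3.1, let $\Theta^0$ be feasible, and let the updates along the run be defined. Then $f(\Theta^n)$ decreases to a limit, which is finite if the loss is bounded below or the iterates have a limit point. All limit points of $(\Theta^n)$ are stationary for (2).*

The first assertion follows from (8) and the continuity of $f$. Appendix A proves Lemma 4.2 and the second assertion.

As in the original proof, convergence here refers to the objective values. The parameters themselves need not converge. For example, take the one-entry model $\hat y=\theta$ with the Bernoulli loss $\log(1+\theta)-\log\theta$. Then $a=1/\theta$, $b=1/(1+\theta)$ and $g(\lambda)=\lambda$, so the update is $\theta\leftarrow\theta+1$.

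**Zero numerators.** For least squares and the KL divergence, the functions $b,c,g$ are positive, and an all-zero slice of data gives $A_j=0$. The natural convention $g^{-1}(0)=0$ sends $\theta_j$ to $\epsilon$. In this case $h_j>0$, so (7) still holds. The conclusion of Lemma 4.2 holds because $B_j>0$ everywhere. Both theorems therefore cover this convention.

**Regularization.** Suppose that a factor carries a continuously differentiable penalty $R$ with order-preserving gradient, and that

$$
\nabla R(s\theta)=c(s)\bigl[g(s)\tilde b(\theta)-\tilde a(\theta)\bigr]\qquad\text{for all scalars }s>0.
$$

Adding $R$ to $f$ and $F$ replaces $A,B$ by $A+\tilde a,\ B+\tilde b$. If the new denominators never vanish, Lemma 4.2 is unnecessary and both proofs apply unchanged. The penalty need not be separable or convex. Under least squares, for instance, $R(\theta)=\sum_{j<k}\theta_j\theta_k$ qualifies, with $\tilde b=\nabla R$ and $\tilde a=0$.

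## 5. Related Work

The algorithm, identity (4) and both theorems are due to Hood and Schein (2026). Their descent proof uses the auxiliary-function method of De Pierro (1993) and Lee and Seung (2000), in the convex-concave form of Cao et al. (1999) and Févotte and Idier (2011). That form bounds the convex part by Jensen's inequality and the concave part by a tangent. Leplat (2026) takes the same route for CP and Tucker models. We keep the tangent bound from this literature. Sorting replaces the construction of the separable surrogate, the proof that it majorizes, and its constrained minimization.

For stationarity, Hood and Schein verify the hypotheses of Theorem 2 of Razaviyayn et al. (2013). Its proof shows that steps vanish by extracting a limit of normalized directions and combining quasi-convexity with uniqueness of the surrogate's minimizer. We borrow its outline of showing that steps vanish and then advancing one block at a time, but (8) gives the vanishing directly. In the matrix case, Takahashi et al. (2018) give a general sufficient condition for stationarity when the variables are kept positive. Zhao and Tan (2018) give a short direct proof for two blocks, using strictly convex surrogates and an $\ell_1$ penalty that makes level sets compact. Such compactness can fail here, as the Bernoulli example shows.

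Sorting coordinates is a familiar device elsewhere. It underlies the greedy algorithm for submodular functions (Edmonds, 1970). It also underlies serial cost sharing (Moulin and Shenker, 1992; Friedman and Moulin, 1999), which meets demands from smallest to largest and is the closest relative of Lemma 4.1 that we know. Functions with order-preserving gradients are studied under the name *ultramodular* (Marinacci and Montrucchio, 2005). We are not aware of an earlier use of this device to analyze multiplicative updates.

## 6. Discussion and Conclusion

The guarantees of NNEinFact come from two facts. Nonnegativity of the model and convexity of $\mathcal L^{\rm vex}$ make the linearized gradient order-preserving. Decomposability gives a formula for the unique root of each partial derivative along a ray. Sorting turns these facts into inequality (8), which yields both descent and stationarity.

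The sort occurs only in the analysis, so the algorithm and its cost are unchanged. Like the original argument, ours relies on $\epsilon>0$ and does not address limit points with zero entries.

## References

- Cao, Y., Eggermont, P. P. B., and Terebey, S. (1999). Cross Burg entropy maximization and its application to ringing suppression in image reconstruction. *IEEE Transactions on Image Processing* 8.
- De Pierro, A. R. (1993). On the relation between the ISRA and the EM algorithm for positron emission tomography. *IEEE Transactions on Medical Imaging* 12.
- Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- Févotte, C. and Idier, J. (2011). Algorithms for nonnegative matrix factorization with the β-divergence. *Neural Computation* 23.
- Friedman, E. and Moulin, H. (1999). Three methods to share joint costs or surplus. *Journal of Economic Theory* 87.
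- Hood, J. and Schein, A. (2026). Near-universal multiplicative updates for nonnegative einsum factorization. arXiv:2602.02759.
- Lee, D. D. and Seung, H. S. (2000). Algorithms for non-negative matrix factorization. *Advances in Neural Information Processing Systems* 13.
- Leplat, V. (2026). Joint majorization-minimization for nonnegative CP and Tucker decompositions under β-divergences: Unfolding-free updates. arXiv:2602.14683.
- Marinacci, M. and Montrucchio, L. (2005). Ultramodular functions. *Mathematics of Operations Research* 30.
- Moulin, H. and Shenker, S. (1992). Serial cost sharing. *Econometrica* 60.
- Razaviyayn, M., Hong, M., and Luo, Z.-Q. (2013). A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization* 23.
- Takahashi, N., Katayama, J., Seki, M., and Takeuchi, J. (2018). A unified global convergence analysis of multiplicative update rules for nonnegative matrix factorization. *Computational Optimization and Applications* 71.
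- Zhao, R. and Tan, V. Y. F. (2018). A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization. *IEEE Transactions on Signal Processing* 66.

## A. Proofs of Theoretical Results

**Proof of Lemma 4.1.**

**Sorting the moves.** Travel from $\theta$ to $\mu\odot\theta$ by moving one entry at a time. Each entry makes one move, except that entry $k$ makes two, pausing at $s\theta_k$. A move that takes entry $j$ to $r\theta_j$ has *target* $r$. Discard moves of length zero, and perform the others in order of increasing $|r-1|$, breaking ties arbitrarily. If entry $k$ still has two moves, they occur in the right order, because then $|s-1|<|\mu_k-1|$.

**No move goes uphill.** Suppose entry $j$ is rising to target $r$, so that $1<r\le\mu_j$. All earlier targets are at most $r$. Hence the current point $\phi$ satisfies $\phi\le r\theta$, and

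$$
\partial_jF(\phi)\le h_j(r)\le h_j(\mu_j)\le0.
$$

Suppose instead that it is falling, so that $\mu_j\le r<1$. All earlier targets are at least $r$. Hence $\phi\ge r\theta$, and

$$
\partial_jF(\phi)\ge h_j(r)\ge h_j(\mu_j)\ge0.
$$

By the mean value theorem, each move lowers $F$ by at least its length times $|h_j(r)|$. The move of entry $k$ with target $s$ has length $\theta_k|s-1|$, which gives the claim. ∎

**Proof of Lemma 4.2.** Suppose $h_j(\cdot\,;Z)$ has two roots. Since $c\ne0$ and $g$ is injective, (6) forces $A_j=B_j=0$ at $Z$, so $h_j(\cdot\,;Z)\equiv0$. A sum of non-decreasing functions is constant only if every term is constant. Thus $u'_{\mathbf i}$ is constant whenever $w_{\mathbf ij}>0$. The zero pattern of $W$ is fixed, so $h_j(\cdot\,;\Theta)$ is a constant function for every feasible $\Theta$. This is impossible at a point where the update is defined, since there it has exactly one root. ∎

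**Proof of stationarity in Theorem 4.3.** Let $\Theta^n\to Z$ along an infinite set $N$ of indices. Then $Z$ is feasible. The whole sequence $f(\Theta^n)$ is non-increasing, so it tends to $f(Z)$, and

$$
\Delta_n:=f(\Theta^n)-f(\Theta^{n+1})\to0.
$$

Shrink $N$ so that the step from $\Theta^n$ updates the same factor $\ell$ for all $n\in N$. Let $\mu^n$ be the multipliers of that step.

**The multipliers tend to one.** Suppose $\mu^n_k\not\to1$ along $N$ for some $k$. Then some nonempty open interval with endpoint $1$ lies between $1$ and $\mu^n_k$ for infinitely many $n\in N$. For each $s$ in this interval, (8) gives

$$
\epsilon\,|s-1|\,|h_k(s;\Theta^n)|\le\Delta_n
$$

at those indices, so $h_k(s;Z)=0$ by continuity. This contradicts Lemma 4.2. Hence $\mu^n_k\to1$ along $N$ for every $k$.

**Passing to the limit.** Let $z$ be factor $\ell$ of $Z$. Letting $n\to\infty$ along $N$ in (7) gives

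$$
h_j(1;Z)\ge0,\qquad(z_j-\epsilon)\,h_j(1;Z)=0\qquad\text{for all }j.
$$

These are conditions (3) for factor $\ell$. Since the multipliers tend to $1$, we also have $\Theta^{n+1}\to Z$ along $N$. The same argument therefore applies to $N+1$ and the next factor in the cycle. After $L$ rounds, (3) holds for every factor, and $Z$ is stationary. ∎
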